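# Exact Sampling Thresholds for Temporal Motif Estimation in Bursty Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph stream is a list of timestamped directed edges, and temporal motifs are its small ordered patterns. A motif count can be estimated by keeping each edge with probability $p$ and reweighting the local counts at the kept edges. Zhu and Kolaczyk gave sufficient conditions for this estimator to be consistent and asymptotically normal on a homogeneous Poisson stream with a fixed vertex set, a bounded rate and a fixed $p$. We give necessary and sufficient conditions, with all of these parameters free. They hold for a class of dependent streams that includes Poisson block models and subcritical Hawkes networks of bounded heterogeneity. Let $\Psi$ be the smallest expected count of a submotif. For $p$ bounded away from $1$, consistency, asymptotic normality, and validity of the usual confidence intervals at all levels are each equivalent to $p\Psi\to\infty$. The error of the normal approximation is then $O((p\Psi)^{-1/2})$, and this order is exact if $p$ also stays away from $1/2$.

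**Key words.** graph streams, temporal motifs, edge sampling, Hawkes process, Berry–Esseen bound

## 1. Introduction

Messages, payments and calls are recorded as streams of interactions, each with a sender, a receiver and a time. Such a stream is often summarized by counting temporal motifs, that is, small patterns of edges that occur in a prescribed order within a short period [13]. Exact counting is expensive on long streams, so counts are estimated from a sample of edges [18].

The user of such an estimate needs to know how small the sample can be before the estimate, or its error bar, fails. The answer should allow for large vertex sets and for burstiness, since one interaction often triggers others. We answer this question for a broad class of random streams.

### 1.1. Related Work

For static graphs, the smallest expected subgraph count governs the appearance, concentration and normality of subgraph counts in the Erdős–Rényi model [8, 16]. Bhattacharya, Das and Mukherjee [2] characterized consistency and normality of the Horvitz–Thompson estimator under vertex sampling, and derived thresholds for several static ensembles. Mandal and Chatterjee [11] obtained thresholds and error bounds for vertex sampling in sparse block models.

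For temporal graphs, Porter, Mirzasoleiman and Leskovec [15] computed means and variances of motif counts in a block model. Austin, Mertzios and Spirakis [1] found existence thresholds for temporal motifs when timestamps are independent and uniform. Soliman et al. [17] showed empirically that mutual excitation improves the fit to observed motif counts. These papers do not concern sampling.

The closest work is that of Zhu and Kolaczyk [19], who studied the edge sampling estimator of Wang et al. [18]. Their main result [19, Theorem 3.4] states consistency and a central limit theorem (CLT) as the observation time grows. It assumes uniformly placed edges with Poisson arrivals of bounded rate, a fixed vertex set and a fixed sampling probability. They left inhomogeneous and correlated streams as an open direction. We know of no earlier necessary condition or convergence rate for this estimator on random streams.

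### 1.2. Our Contributions and Paper Outline

We strengthen [19, Theorem 3.4] in three ways.

1. We find necessary and sufficient conditions for consistency, for the CLT and for valid confidence intervals (Theorem 3.4). They hold for every motif, while the number of vertices, the rate, the observation time and the sampling probability vary arbitrarily.
2. We find the order of the mean squared relative error and, for $p$ away from $1/2$, of the normal approximation error (Theorem 3.5).
3. We allow nonstationary and self-exciting streams (Proposition 3.6), and compute how excitation moves the threshold (Corollary 4.1).

The first two improvements already apply to the Poisson model of [19]. The main step is a moment bound showing that one number $\Psi$ controls the overlaps between motif instances, however these instances are divided among bursts.

Section 2 fixes notation, Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the appendices.

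## 2. Background

### 2.1. Notation and Definitions

**Definition 2.1 (Temporal graph).** A temporal graph $T$ on a set $V$ of $n$ vertices is a finite set of edges $x=(u,v,t)$, with $u\ne v$ in $V$ and with distinct timestamps $t\ge0$.

**Definition 2.2 (Motifs and instances [13]).** A motif $H$ is a sequence of ordered pairs $(u_j,v_j)$, $j\in[l]=\{1,\dots,l\}$, forming a connected loopless multigraph on $k$ vertices. For nonempty $F\subseteq[l]$, the *submotif* $H_F$ is the subsequence indexed by $F$. It may be disconnected, and $v(F)$ denotes its number of vertices.

An *instance* of $H_F$ in $T$ is a family of edges $(f(u_j),f(v_j),t_j)\in T$, $j\in F$, such that the vertex map $f$ is injective and the $t_j$ increase with $j$ and span at most $\delta$. The edge indexed by $j$ is said to occupy *position* $j$.

We write $C(F,T)$ for the number of instances of $H_F$, and $C=C([l],T)$. We take $\delta$ as the unit of time, so $\delta=1$. In other units, the observation time $\tau$ and rate $\lambda$ below should be read as $\tau/\delta$ and $\lambda\delta$. Throughout, $n\ge k$ and $\tau\ge1$.

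### 2.2. Temporal Motif Estimator under Edge Sampling Regime

Let $\eta(x)$ be the number of instances of $H$ containing $x$. Put $S_r=\sum_{x\in T}\eta(x)^r$, so that $S_1=lC$. Given $T$, let $\omega_x$ be independent Bernoulli($p$) variables, with $0<p<1$. The estimator [18], its variance given $T$, and the variance estimator [19] are

$$
\hat C=\frac1{pl}\sum_x\omega_x\eta(x),\qquad \sigma^2=\frac{1-p}{pl^2}S_2,\qquad \hat\sigma^2=\frac{1-p}{p^2l^2}\sum_x\omega_x\eta(x)^2 .
$$

For $C>0$, put $Z=(\hat C-C)/\sigma$ and $\hat Z=(\hat C-C)/\hat\sigma$, with $\hat Z=-\infty$ if $\hat\sigma=0$.

These ratios are undefined when $C=0$. For random $T$ we therefore work under $P^*=P(\,\cdot\mid C>0)$, with expectation $E^*$. In particular, our negative results are never due merely to the motif being absent.

### 2.3. Asymptotic Notation

The motif is fixed. Limits are taken along an arbitrary sequence of stream models and sampling probabilities. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $H$ and on the quantities declared fixed in Section 3.

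With $\Phi$ the standard normal distribution function, let $d(X)=\sup_z|P(X\le z)-\Phi(z)|$. We write $d^*(X)$ for this distance under $P^*$, and $d(X\mid T)$ for it given $T$.

## 3. Main results

### 3.1. Two Bounds for Deterministic Graph Streams

In this subsection $T$ is fixed and $C>0$. The first bound is of a standard kind.

**Lemma 3.1 (Normal approximation).** *Let $\epsilon^2=S_4/(p(1-p)S_2^2)$. Then $d(Z)+d(\hat Z)\lesssim\epsilon$.*

The second says that a rare submotif forces a fixed share of the total local count onto few edges.

**Lemma 3.2 (Bottleneck).** *Let $\emptyset\neq F\subseteq[l]$ and $M=C(F,T)$. There is a set $\mathcal D\subseteq T$ with $|\mathcal D|\le M$ and $\sum_{x\in\mathcal D}\eta(x)\ge C$. Moreover,*

$$
\frac1{l\sqrt M}\le\frac{S_2^{1/2}}{S_1}\le\frac{S_3}{S_2^{3/2}}\le\frac{S_4^{1/2}}{S_2}\le1. \tag{3.1}
$$

Both lemmas are proved in Appendix A.

### 3.2. Thresholds and Rates for Stochastic Graph Streams

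Fix $a,h\in(0,1]$, and let $I_j=((j-1)h/l,\ jh/l)$ for $j\in[l]$.

**Definition 3.3 (Regular burst stream).** A *burst* is a random nonempty temporal graph $K$ whose law is invariant under permutations of the vertex set. At each point $t$ of a Poisson process of rate $\lambda>0$ on $(0,\infty)$, place an independent copy of $K$ delayed by $t$. The edges with timestamps in $(0,\tau]$ form a *burst stream*. For nonempty $B\subseteq[l]$, put

$$
\overline q(B)=E\big[|K|^{3l}C(B,K)\big],
$$

$$
\underline q(B)=\int_0^\infty E\,\#\{\text{instances of }H_B\text{ in }K:\ t+t_j\in I_j\text{ for all }j\in B\}\,dt .
$$

The stream is *regular* if $a\,\overline q(B)\le\underline q(B)<\infty$ for every $B$.

Regularity limits the role of very large bursts, and lets different bursts interleave in time. The law of $K$ may change along the sequence. The model of [19] is the case where $K$ is one uniform edge at time $0$. It is regular with $a=h/l$.

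**Assumption 1.** The stream $T$ on $(0,\tau]$ can be coupled with regular burst streams $T^-$ and $T^+$ on $(0,\tau]$, possibly with different vertex sets, so that $T^-\subseteq T\subseteq T^+$ and

$$
E\,C(F,T^-)\ge a\,E\,C(F,T^+)\qquad\text{for all nonempty }F\subseteq[l].
$$

Between these two bounds $T$ is arbitrary. It need not be stationary, mixing or exchangeable. Define

$$
\mu(F)=E\,C(F,T),\qquad \Psi=\min_{\emptyset\ne F\subseteq[l]}\mu(F),\qquad \nu=p(1-p)\Psi .
$$

**Theorem 3.4 (Exact thresholds).** *Under Assumption 1, the following hold with respect to $P^*$.*

1. *$\hat C/C\to1$ in probability if and only if $p\max(1,\Psi)/(1-p)\to\infty$.*
2. *$Z\to N(0,1)$ in distribution if and only if $\nu\to\infty$.*
3. *Suppose $\limsup p<1$. Then $P^*(|\hat C-C|\le z\hat\sigma)\to2\Phi(z)-1$ for every $z>0$ if and only if $p\Psi\to\infty$.*

*In particular, if $\limsup p<1$, all three properties are equivalent to $p\Psi\to\infty$. If $\Psi\to\infty$, then $P(C>0)\to1$, so the conditioning is immaterial.*

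**Theorem 3.5 (Rates).** *Under Assumption 1, for all values of the parameters,*

$$
E^*\big(\hat C/C-1\big)^2\asymp\frac{1-p}{p\max(1,\Psi)}, \tag{3.2}
$$

$$
d^*(Z)+d^*(\hat Z)\le E^*\big[d(Z\mid T)+d(\hat Z\mid T)\big]\lesssim\nu^{-1/2}. \tag{3.3}
$$

*If $|1-2p|\ge a$, then*

$$
d^*(Z)\asymp\min(1,\nu^{-1/2}). \tag{3.4}
$$

The proofs are in Appendices B and C. By (3.3), the coverage error of $\hat C\pm z\hat\sigma$ is $O(\nu^{-1/2})$ uniformly in $z$. When the condition in part 3 fails, the proof shows that the interval undercovers at some level along a subsequence.

*Remark.* The proof in [19] uses an event on which all local counts lie below one constant. For $l\ge2$ and fixed $\lambda$, the largest local count diverges with $\tau$, because disjoint windows give independent chances of an arbitrarily large count. We use moments instead and do not rely on that proof.

### 3.3. Streams Specified by Conditional Intensities

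We now give a condition that can be checked from the intensities of a model. For a pair $e=(u,v)$, let $R_1(e),\dots,R_7(e)$ be the sets of pairs of the respective forms

$$
(u,v),\quad(v,u),\quad(u,w),\quad(w,u),\quad(v,w),\quad(w,v),\quad(w,w'),\qquad w,w'\notin\{u,v\}.
$$

The first six are the excitation types of [17]. Fix $b\in(0,1)$ and probability densities $g_1,\dots,g_7$ on $(0,\infty)$, each positive almost everywhere on $(0,h)$. The parameters $\lambda>0$ and $\alpha_1,\dots,\alpha_7\ge0$ may vary, subject to $\sum_r\alpha_r\le1-b$. Types with empty $R_r$ are omitted. For $W\subseteq V$, put

$$
\Lambda^W_e(t)=\frac{\lambda}{n(n-1)}+\sum_{\substack{(e',t')\in T\\ t'<t,\ e'\in W^2}}\ \sum_{r=1}^7\frac{\alpha_r\mathbf 1\{e\in R_r(e')\}}{|R_r(e')|}\,g_r(t-t').
$$

**Assumption 2.** With respect to some filtration, the edges of $T$ on each pair $e$ have a predictable intensity $\lambda_e(t)\le\Lambda^V_e(t)$. For some nonrandom $W\subseteq V$, we also have $\lambda_e(t)\ge b\Lambda^W_e(t)$ for all pairs $e$ in $W$. Either $W=V$ or $|W|\ge\max(bn,n_0)$, where $n_0$ is a constant depending only on $H$, defined in Appendix D.

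**Proposition 3.6.** *Assumption 2 implies Assumption 1, with $a$ depending only on $H,b,h,g_1,\dots,g_7$.*

The proof is in Appendix D. With all $\alpha_r=0$, the proposition covers every stream whose intensities stay within constant factors of a common level. Examples are Poisson block models [12] with comparable rates, and the model of [14] with bounded covariate effects and comparable baselines. With $\alpha_r>0$, it covers subcritical Hawkes networks, including inhomogeneous and nonlinear ones that satisfy the two inequalities.

## 4. Illustration

Put $\rho=\lambda/n^2$. Consider the simple undirected graph underlying $H_F$. Let $s(F)$ be its number of edges and $\beta(F)$ its cycle rank (edges minus vertices plus components).

**Corollary 4.1 (Explicit thresholds).** *Suppose Assumption 2 holds.*

1. *If all $\alpha_r=0$, then $\Psi\asymp\tau\min_F n^{v(F)}\rho^{|F|}$.*
2. *If $n\ge n_0$, $\alpha_2\ge b$ and $\max_{3\le r\le6}\alpha_r\ge b$, then*

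$$
\Psi\asymp\begin{cases}\lambda\tau\,n^{-\beta([l])},&\lambda\le n,\\[2pt] \tau\min_F n^{v(F)}\rho^{s(F)},&\lambda\ge n.\end{cases}
$$

The proof is in Appendix E. In the examples below, $\limsup p<1$.

**Fixed vertex set.** In the model of [19], the exact condition is $p\tau\min(\lambda,\lambda^l)\to\infty$. For fixed $p$ and $\lambda$ this recovers their theorem. It also shows how fast a bounded rate may tend to zero.

**Effect of excitation.** For a cyclic triangle with fixed $\lambda$ and $n\to\infty$, the Poisson condition is $p\tau/n^3\to\infty$. With excitation as in part 2, it becomes $p\tau/n\to\infty$.

**A frequent motif is not enough.** Take a triangle with a pendant edge in a Poisson stream with $\tau=1$ and $\lambda=n^{5/4}$. Then $EC\asymp n$, but $\Psi\asymp n^{3/4}$. At $p=n^{-7/8}$, the expected numbers of sampled edges and of observed instances both diverge. Nevertheless, all three properties in Theorem 3.4 fail.

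**Regularity cannot simply be dropped.** Let a burst consist of two edges on one uniform pair, at times $0$ and $n^{-2}$. Take $H=((1,2),(2,3),(1,2))$, $\tau=1$, $\lambda=n^{5/4}$ and $p=n^{-5/8}$. The first edges of the bursts form a Poisson stream, which gives $P(C>0)\to1$ and $\mu(F)\gtrsim n^{3/4}$ for $F\ne\{1,3\}$. Single bursts give $\mu(\{1,3\})\gtrsim n^{5/4}$. Hence $p\Psi\to\infty$.

However, the expected number of instances of $H$ with positions 1 and 3 in one burst is $O(\lambda^2n^{-3})=o(1)$. The expected number of instances of $H_{\{1,3\}}$ using two bursts is $O(n^{1/2})$. So, with probability tending to one, no edge in position 1 is sampled. On that event $\hat C$ has conditional mean at most $2C/3$, and it is inconsistent by Markov's inequality.

## 5. Discussion

For the streams considered here and $p$ bounded away from $1$, the quantity $p\Psi$ acts as an effective sample size. It decides whether estimation and inference work, and it sets the size of their errors.

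Our assumptions exclude power-law vertex activity, nearly critical excitation, and bursts whose time scale vanishes relative to $\delta$. The last example shows that a different quantity can then be needed. For $p$ near $1/2$, we prove only the upper bound on the normal approximation error.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.2.** Fix $j\in F$, and let $\mathcal D$ consist of the edges that occupy position $j$ in some instance of $H$. Each also occupies position $j$ in an instance of $H_F$, so $|\mathcal D|\le M$. Every instance of $H$ meets $\mathcal D$, so $\sum_{\mathcal D}\eta\ge C$.

Cauchy–Schwarz gives $C^2\le MS_2$, $S_2^2\le S_1S_3$ and $S_3^2\le S_2S_4$. Together with $S_4\le S_2^2$, these are (3.1). ∎

**Proof of Lemma 3.1.** We use the following form of the Berry–Esseen theorem [4]. If $X_i$ are independent and centred with total variance $1$, then

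$$
d\Big(\sum_iX_i\Big)\le4.1\sum_iE\min(X_i^2,|X_i|^3). \tag{A.1}
$$

We have $Z=\sum_xY_x$, where $Y_x=(\omega_x-p)\eta(x)/\sqrt{p(1-p)S_2}$. Since $E|\omega_x-p|^r\le p(1-p)$ for $r\ge2$, (3.1) yields

$$
\sum_xE|Y_x|^3\le\epsilon,\qquad\sum_xEY_x^4\le\epsilon^2. \tag{A.2}
$$

Thus $d(Z)\lesssim\epsilon$.

For $\hat Z$ we may assume $\epsilon\le1/4$. Write $D=\hat\sigma^2/\sigma^2-1=\sum_xD_x$, where $D_x=(\omega_x-p)\eta(x)^2/(pS_2)$. Then $ED^2\le\epsilon^2$, so $P(D^2>\epsilon)\le\epsilon$. When $D^2\le\epsilon$, we have $\hat Z=Z/\sqrt{1+D}$ and $|\sqrt{1+D}-1-D/2|\le\epsilon$.

Fix $|z|\le\epsilon^{-1/2}$ and put $X=Z-zD/2$. It follows that

$$
P(X\le z-|z|\epsilon)-\epsilon\le P(\hat Z\le z)\le P(X\le z+|z|\epsilon)+\epsilon .
$$

The standard deviation $s$ of $X$ satisfies $|s-1|\le|z|\epsilon/2\le1/4$. Apply (A.1) to the variables $(Y_x-zD_x/2)/s$, using $\min(|y+y'|^2,|y+y'|^3)\le8|y|^3+4y'^2$. This gives $d(X/s)\lesssim\epsilon+z^2\epsilon^2\le2\epsilon$. Also,

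$$
\big|\Phi\big((z\pm|z|\epsilon)/s\big)-\Phi(z)\big|\lesssim\epsilon|z|(1+|z|)e^{-z^2/8}\lesssim\epsilon .
$$

This proves the bound for $|z|\le\epsilon^{-1/2}$. For other $z$, use monotonicity and $\Phi(-\epsilon^{-1/2})\le\epsilon$. ∎

## Appendix B. Moment Bounds

We first consider a regular burst stream. We classify instances by how their edges are divided among bursts, much as clique covers are used for random intersection graphs [9]. Put

$$
\theta(B)=\frac{\lambda\,\overline q(B)}{n(n-1)\cdots(n-v(B)+1)},\qquad w(F)=\sum_{\pi}\prod_{B\in\pi}\theta(B),
$$

where $\pi$ runs over the partitions of $F$, and $w(\emptyset)=1$. The partition into singletons shows that $w(F)>0$.

**Lemma B.1.** *For a regular burst stream, every nonempty $A\subseteq[l]$ and $r\in\{2,3,4\}$,*

$$
\mu(A)\asymp\tau n^{v(A)}w(A), \tag{B.1}
$$

$$
\operatorname{Var}C(A,T)\lesssim\frac{\mu(A)^2}{\Psi},\qquad ES_r\lesssim\frac{\mu([l])^r}{\Psi^{r-1}}. \tag{B.2}
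$$

**Proof.** Let $\mathbb M$ be the intensity measure of the Poisson process of delayed bursts. By the multivariate Mecke formula [10, Chapter 4], the expected sum of a nonnegative function over ordered $m$-tuples of distinct bursts is its integral against $\mathbb M^m$.

For a vertex map $f$ and an interval $J$, let $C_{f,J}(B,y)$ count the instances of $H_B$ in a burst $y$ that have vertex map $f$ and first timestamp in $J$. Permutation invariance and integration over the delay give

$$
\int|y|^{3l}\,C_{f,J}(B,y)\,\mathbb M(dy)\le|J|\,\theta(B). \tag{B.3}
$$

*Step 1: means.* Fix a vertex map for $H_A$, for which there are $\asymp n^{v(A)}$ choices. Fix also the partition $\pi$ of $A$ by burst membership. The block containing the first edge starts in $(0,\tau]$, and every other block starts within one time unit of it. By (B.3), the expected number of such instances is $\lesssim\tau\prod_{B\in\pi}\theta(B)$. This remains true if each burst $y$ used carries the weight $|y|^{3l}$.

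Conversely, fix an integer $0\le i<\lfloor\tau\rfloor$. Use only bursts delayed by more than $i$, and require the edge in position $j$ to fall in $i+I_j$ for every $j$. Any such choice is an instance, and their expected number is at least $\prod_{B\in\pi}a\theta(B)$. Different $i$ give different instances. Summing proves (B.1).

For $\emptyset\ne F\subseteq A$, partitions of $F$ and of $A\setminus F$ combine injectively into partitions of $A$. Hence $w(F)w(A\setminus F)\le w(A)$, and (B.1) gives

$$
n^{v(A)-v(F)}\,w(A\setminus F)\lesssim\frac{\mu(A)}{\mu(F)}\le\frac{\mu(A)}{\Psi}. \tag{B.4}
$$

*Step 2: linked tuples.* Call a tuple $(X^1,\dots,X^r)$ of instances of $H_A$ *linked* if each $X^i$ with $i\ge2$ meets a burst met by an earlier instance. Repetitions are allowed. Let $Q_r(A)$ count the linked tuples. We claim that

$$
EQ_r(A)\lesssim\mu(A)^r/\Psi^{r-1}. \tag{B.5}
$$

Let $F_i$ be the set of positions of $X^i$ whose edges lie in previously met bursts. Thus $F_1=\emptyset$, and $F_i\ne\emptyset$ for $i\geq2$. Let $\pi_i$ be the partition of $A\setminus F_i$ by burst membership. There are boundedly many choices of $(F_i,\pi_i)_{i\le r}$, so fix one.

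The blocks of $\pi_1,\dots,\pi_r$ correspond to distinct bursts, so the Mecke formula applies with one integration variable per block. Let $U_i$ be the product of the sizes of the bursts belonging to $\pi_1,\dots,\pi_i$.

Take $i\ge2$, and hold the earlier bursts and instances fixed. These bursts contain at most $3lU_{i-1}$ edges. The part of $X^i$ indexed by $F_i$ can therefore be chosen in at most $(3lU_{i-1})^l$ ways. That choice confines all timestamps of $X^i$ to an interval of length $2$, and leaves at most $n^{v(A)-v(F_i)}$ vertex maps.

Now sum $U_i^{(r-i)l}$ over the choices of $X^i$, and integrate over the bursts of $\pi_i$. By (B.3) and (B.4), the result is

$$
\lesssim U_{i-1}^{(r-i+1)l}\,n^{v(A)-v(F_i)}\prod_{B\in\pi_i}\theta(B)\lesssim U_{i-1}^{(r-i+1)l}\,\frac{\mu(A)}{\Psi}.
$$

Apply this for $i=r,r-1,\dots,2$ in turn. What remains is the expected number of choices of $X^1$, weighted by $U_1^{(r-1)l}\le U_1^{3l}$. This is $\lesssim\mu(A)$ by Step 1, which proves (B.5).

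*Step 3: conclusion.* By the Mecke formula, the expected number of ordered pairs of instances with no common burst is $\mu(A)^2$. Hence $\operatorname{Var}C(A,T)=EQ_2(A)$. Any $r$ instances through a common edge are linked, so $S_r\le lQ_r([l])$. Now (B.2) follows from (B.5). ∎

Next let $T$ satisfy Assumption 1. Write $\mu=EC$, choose $F_0$ with $\mu(F_0)=\Psi$, and put

$$
M=C(F_0,T),\qquad G=\{C\ge a\mu/2,\ M\le2\Psi/a\}.
$$

**Lemma B.2.** *Under Assumption 1, $ES_r\lesssim\mu^r/\Psi^{r-1}$ for $r=2,3,4$. Moreover,*

$$
P(G^c)\lesssim1/\Psi,\qquad P(C>0)\gtrsim\min(1,\Psi),\qquad E^*M\lesssim\max(1,\Psi).
$$

**Proof.** All counts $C(F,T)$ and all sums $S_r$ increase when edges are added. With superscripts referring to $T^\pm$, we have

$$
a\mu(F)\le\mu^-(F)\le\mu(F)\le\mu^+(F)\le\mu(F)/a .
$$

The bound on $ES_r$ follows from Lemma B.1 for $T^+$. The bound on $P(G^c)$ follows from Chebyshev's inequality for $C^-$ and for $C(F_0,T^+)$. Next,

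$$
P(C>0)\ge\frac{(EC^-)^2}{E[(C^-)^2]}\gtrsim\frac1{1+1/\Psi}.
$$

Finally, $E^*M\le\Psi/P(C>0)$. ∎

## Appendix C. Proofs of Theorems 3.4 and 3.5

We apply Lemma 3.2 with $F=F_0$ throughout.

**Step 1: (3.2), (3.3) and sufficiency.** The left side of (3.2) equals $\frac{1-p}{p}E^*[S_2/S_1^2]$. By (3.1), Jensen's inequality and Lemma B.2,

$$
1\ge E^*[S_2/S_1^2]\ge\frac1{l^2E^*M}\gtrsim\frac1{\max(1,\Psi)}.
$$

This settles (3.2) for $\Psi\le1$, where (3.3) is trivial.

For $\Psi\ge1$, Lemma B.2 gives $P^*(\cdot)\lesssim P(\cdot)$. Therefore

$$
E^*[S_2/S_1^2]\lesssim ES_2/\mu^2+P(G^c)\lesssim1/\Psi,
$$

which completes (3.2). On $G$ we have $S_2\ge C^2/M\gtrsim\mu^2/\Psi$. Since $ES_4\lesssim\mu^4/\Psi^3$,

$$
E^*[\epsilon^2\mathbf 1_G]+P^*(G^c)\lesssim1/\nu. \tag{C.1}
$$

Lemma 3.1 and Cauchy–Schwarz now give (3.3), which is trivial when $\nu\le1$.

The three sufficiency statements of Theorem 3.4 follow from (3.2) and (3.3). Its last sentence follows from $G\subseteq\{C>0\}$.

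**Step 2: necessity in parts 1 and 3.** If the condition in either part fails, pass to a subsequence on which $p\max(1,\Psi)/(1-p)\le L<\infty$. Then $1/(1-p)\le L+1$.

Following an idea of [2], we consider the event that no influential edge is sampled. For $u>0$, let

$$
\mathcal D_u=\{x:\eta(x)>upC\},\qquad\zeta(u)=pE^*|\mathcal D_u| .
$$

The function $\zeta$ is nonincreasing, and $\int_0^\infty\zeta(u)\,du=E^*[S_1/C]=l$.

Let $\mathcal E_u$ be the event that no edge of $\mathcal D\cup\mathcal D_u$ is sampled. Jensen's inequality, the bound $-\log(1-p)\le p/(1-p)$ and Lemma B.2 give a constant $c$ such that

$$
P^*(\mathcal E_u)\ge\exp\{-cL-(L+1)\zeta(u)\}.
$$

Given $T$ and $\mathcal E_u$, the mean of $\hat C$ is at most $(1-1/l)C$. By Markov's inequality, $\hat C<(1-\frac1{2l})C$ with conditional probability at least $\frac1{2l}$. Thus

$$
P^*\Big(\mathcal E_u,\ C-\hat C>\frac C{2l}\Big)\ge\frac1{2l}\exp\{-cL-(L+1)\zeta(u)\}. \tag{C.2}
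$$

Since $\zeta(1)\le l$, taking $u=1$ disproves consistency.

On the event in (C.2), every sampled edge has $\eta(x)\le upC$, so $\hat\sigma^2\le uC\hat C/l\le uC^2$. The interval with $z=z_u:=1/(2l\sqrt u)$ therefore misses $C$.

Let $\zeta_\infty$ be the pointwise lower limit of $\zeta$ along the subsequence. It is integrable by Fatou's lemma, so $\liminf_{u\downarrow0}u\zeta_\infty(u)=0$. We can therefore fix a small $u$ with

$$
\frac1{2l}\exp\{-cL-(L+1)\zeta_\infty(u)\}>2\exp\Big\{-\frac1{8l^2u}\Big\}\ge2\Phi(-z_u).
$$

At this fixed $z_u$, the upper limit of the probability of missing $C$ exceeds its nominal value.

**Step 3: necessity in part 2.** Suppose that $Z\to N(0,1)$ while $\nu$ is bounded along a subsequence. Replacing $\omega_x$ by $1-\omega_x$ changes $(p,Z)$ into $(1-p,-Z)$, so we may assume $p\le1/2$. Since $\hat C\ge0$, (3.1) gives

$$
Z\ge-\sqrt{\frac p{1-p}}\,\frac{S_1}{\sqrt{S_2}}\ge-l\sqrt{2pM}. \tag{C.3}
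$$

After passing to a further subsequence, one of three cases holds.

*(a) $\Psi\to\infty$.* Then $P^*(G)\to1$, and $pM\le4\nu/a$ on $G$. By (C.3), $Z$ exceeds a fixed constant with probability tending to one. This contradicts a normal limit.

*(b) $\Psi$ is bounded and $p\to0$.* Then $E^*[pM]\to0$, and (C.3) gives the same contradiction.

*(c) $\Psi$ is bounded and $p\to p_0>0$.* Hoeffding's inequality gives $P^*(|Z|>z)\le2e^{-2p(1-p)z^2}$. Hence $E^*Z^3\to0$ and $E^*Z^4\to3$. Direct computation gives

$$
E^*Z^3=\frac{1-2p}{\sqrt{p(1-p)}}E^*\frac{S_3}{S_2^{3/2}},\qquad E^*Z^4-3=\frac{1-6p(1-p)}{p(1-p)}E^*\frac{S_4}{S_2^2}.
$$

Both expectations on the right stay away from zero, by (3.1), Jensen's inequality and the boundedness of $E^*M$. So $p_0=1/2$ and $6p_0(1-p_0)=1$, which is impossible. This completes the proof of Theorem 3.4.

**Step 4: the lower bound in (3.4).** Put

$$
\kappa=E[Z^3\mid T]=\frac{(1-2p)S_3}{\sqrt{p(1-p)}\,S_2^{3/2}},
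$$

so that $|\kappa|\le\epsilon$. Given $T$, and for $t\in[0,1]$, each factor $Ee^{itY_x}$ lies within $EY_x^2/2\le1/2$ of $1$. Expand its logarithm, using $(EY_x^2)^2\le EY_x^4$ and (A.2). This gives

$$
E[e^{itZ}\mid T]=\exp\{-t^2/2-i\kappa t^3/6+O(\epsilon^2)\}.
$$

For $\epsilon\le1$ we conclude that

$$
E[\sin(tZ)\mid T]=-\kappa t^3e^{-t^2/2}/6+O(\epsilon^2). \tag{C.4}
$$

For $\epsilon>1$, (C.4) holds trivially.

Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$, and let $\psi(z)=\int\sin(tz)\chi(t)\,dt$. This is an odd Schwartz function, so integration by parts gives $|E^*\psi(Z)|\le\|\psi'\|_{L^1}d^*(Z)$. For $\nu\ge1$, (C.1) and (C.4) give

$$
E^*\psi(Z)=-c_0E^*[\kappa\mathbf 1_G]+O(1/\nu),
$$

where $c_0>0$ is absolute. The sign of $\kappa$ is nonrandom, and (3.1) gives $|\kappa|\gtrsim\nu^{-1/2}$ on $G$. Hence $d^*(Z)\gtrsim\nu^{-1/2}$ once $\nu$ exceeds a constant $\nu_0$.

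Among all models with $\nu\le\nu_0$, the infimum of $d^*(Z)$ is positive, since otherwise some sequence would contradict Step 3. Together with (3.3), this proves (3.4). ∎

## Appendix D. Proof of Proposition 3.6

**Step 1: coupling.** We use Poisson embedding [3; 7, Chapter 14]. On an enlarged probability space there are independent unit-rate Poisson processes $\Pi_e$ on $(0,\tau]\times(0,\infty)$, such that $(e,t)\in T$ exactly when $\Pi_e$ has a point $(t,z)$ with $z\le\lambda_e(t)$.

Build $T^+$ from the same $\Pi_e$, using the intensity $\Lambda^V_e$ computed from its own past. Build $T^-$ on $W$ in the same way, using $b\Lambda^W_e$. These are subcritical linear Hawkes processes, so they have finitely many edges.

If $T^-\subseteq T\subseteq T^+$ before time $t$, then Assumption 2 puts the three intensities at $t$ in the same order. There is thus no first edge at which an inclusion fails, and $T^-\subseteq T\subseteq T^+$.

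By the cluster representation [6], $T^+$ is a burst stream of rate $\lambda$ with the following burst. The root is a uniform pair at time $0$. Independently, each edge on a pair $e$ has a Poisson($\alpha_r$) number of children of type $r$. Each such child has a uniform pair in $R_r(e)$ and an independent delay with density $g_r$.

The stream $T^-$ has the same description on $W$, with parameters $\lambda^-\asymp\lambda$ and $\alpha_r^-\asymp\alpha_r$, where $\alpha_r^-\le\alpha_r$.

Write $\alpha^m=\prod_r\alpha_r^{m_r}$, with $0^0=1$. We show that for each $B$ there is a finite list $(m_i,\gamma_i)\in\mathbb N_0^7\times\mathbb N_0$ such that

$$
\underline q(B)\asymp\overline q(B)\asymp\sum_i\alpha^{m_i}n^{-\gamma_i}. \tag{D.1}
$$

The list will not depend on $\alpha$, and will be the same for all $n\ge n_0$. It follows that $T^\pm$ are regular and that $\theta^-(B)\asymp\theta^+(B)$. Then (B.1) gives Assumption 1.

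**Step 2: schemes.** A *scheme* $\xi$ is a finite rooted ordered tree, with a type on each nonroot node and with distinct nodes marked by the elements of $B$. Let $N_\xi$ be its size, and $m_\xi\in\mathbb N_0^7$ its vector of type counts.

Given the typed tree, the pairs are independent of the timestamps. Let $\phi_\xi(n)$ be the probability that the marked pairs equal $(f(u_j),f(v_j))_{j\in B}$ for some injective $f$. Call this event a *match*.

Call $\xi$ *feasible* if a match is possible for some $n$, and $i<j$ whenever mark $i$ is an ancestor of mark $j$. Only feasible schemes produce instances.

Generate the pairs from the root outward. Types 3–6 draw one vertex, and type 7 draws two in succession. A draw is a *collision* if it returns a vertex already used. Let $\gamma_\xi$ be the least number of collisions in a match, over all $n$.

For $n\ge4$, there are at most $2N_\xi$ draws, and each collides with conditional probability at most $8N_\xi/n$. A union bound gives

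$$
\phi_\xi(n)\le(16N_\xi^2/n)^\gamma\qquad\text{for every integer }0\le\gamma\le\gamma_\xi. \tag{D.2}
$$

For $n\ge4N_\xi$, a draw is fresh with conditional probability at least $1/2$. It returns any specified admissible vertex with probability at least $1/n$. Following an optimal match gives

$$
\phi_\xi(n)\ge4^{-N_\xi}n^{-\gamma_\xi}. \tag{D.3}
$$

Dickson's lemma [5] states that any subset of $\mathbb N_0^8$ has finitely many minimal elements in the coordinatewise order. Hence there are finitely many feasible schemes $\xi_i$, with data $(m_i,\gamma_i)$, such that every feasible $\xi$ satisfies $(m_\xi,\gamma_\xi)\ge(m_i,\gamma_i)$ for some $i$. Let $n_0=4\max N_{\xi_i}$, where the maximum is over all $i$ and $B$. Assume for now that $n\ge n_0$.

**Step 3: upper bound.** Let $N$ and $m$ be the size and type counts of the random burst. A tree has at most $N^l$ markings, so (D.2) gives

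$$
\overline q(B)\lesssim\sum_in^{-\gamma_i}E\big[N^{4l+2\gamma_i}\mathbf 1\{m\ge m_i\}\big].
$$

We claim that the $i$th expectation is $\lesssim\alpha^{m_i}$. Put $\bar\alpha=\sum_r\alpha_r$. The claim is immediate if $\bar\alpha=0$.

Otherwise, given $N$, the $N-1$ types are independent with probabilities $\alpha_r/\bar\alpha$. With $|m_i|$ the coordinate sum, a union bound gives

$$
P(m\ge m_i\mid N)\le N^{|m_i|}\,\alpha^{m_i}\,\bar\alpha^{-|m_i|}\,\mathbf 1\{N>|m_i|\}.
$$

The total size of a Poisson branching process has the Borel law,

$$
P(N=j)=e^{-\bar\alpha j}(\bar\alpha j)^{j-1}/j!\le(\bar\alpha e^{1-\bar\alpha})^{j-1}.
$$

Since $\bar\alpha e^{1-\bar\alpha}\le(1-b)e^b<1$, we get $E[N^c\mathbf 1\{N>|m_i|\}]\lesssim\bar\alpha^{|m_i|}$ for each fixed $c$. The claim follows.

**Step 4: lower bound.** Order siblings at random. The typed tree of $\xi_i$ has probability $e^{-\bar\alpha N_{\xi_i}}\alpha^{m_i}/\prod_xc_x!\gtrsim\alpha^{m_i}$, where $c_x$ is the number of children of node $x$. The contribution of $\xi_i$ to $\underline q(B)$ is the product of this probability, of $\phi_{\xi_i}(n)$, and of

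$$
\int_0^\infty P\big(t+t_j\in I_j\text{ for all }j\in B\ \big|\ \text{typed tree}\big)\,dt .
$$

This integral does not depend on $n$ or $\alpha$. To see that it is positive, keep only the marked nodes and their ancestors. Put mark $j$ at the midpoint of $I_j$. Working toward the root, put each unmarked node slightly before its earliest child. By feasibility, all times lie in $(0,h)$ and each parent precedes its children. These constraints are open, and each $g_r$ is positive almost everywhere on $(0,h)$.

With (D.3), we obtain $\underline q(B)\gtrsim\alpha^{m_i}n^{-\gamma_i}$ for each $i$. Since $\underline q\le\overline q$, this proves (D.1) for $n\ge n_0$.

For each of the finitely many $n<n_0$ we have $W=V$. Repeat the argument with the feasible schemes that have $\phi_\xi(n)>0$, replacing every $\gamma_\xi$ by $0$. In place of (D.2) use $\phi_\xi(n)\le1$. In place of (D.3) use the positivity of the finitely many constants $\phi_{\xi_i}(n)$. ∎

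## Appendix E. Proof of Corollary 4.1

It suffices to evaluate (B.1) for $T^+$. In part 1, $\theta(B)\asymp\rho$ for singletons and $\theta(B)=0$ otherwise, which gives the formula.

For part 2, we first show that $\overline q(B)\asymp n^{-\beta(B)}$. A node without a collision either repeats an undirected edge or has a new endpoint. It therefore leaves the cycle rank of the burst unchanged. Any other node raises the cycle rank by at most one. Cycle rank is monotone under inclusion, so $\gamma_\xi\ge\beta(B)$, and (D.1) gives the upper bound.

For the lower bound, connect the components of the simple graph of $H_B$ by bridges, and choose a spanning tree. Type 2 together with any one of types 3–6 can attach an edge at either end of an existing edge. Using these two types, grow the spanning tree without collisions. Then add each of the $\beta(B)$ remaining edges with one collision.

Finally, attach each mark as a leaf, below the appropriate edge, by one or two steps of type 2 according to its direction. This scheme is feasible and uses only types with $\alpha_r\ge b$. Its data dominate some $(m_i,\gamma_i)$, so (D.1) gives the lower bound.

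Consequently,

$$
\theta(B)\asymp\lambda n^{-v(B)-\beta(B)}\le(\lambda/n)\,n^{-s(B)} .
$$

Every partition $\pi$ of $F$ satisfies $\sum_{B\in\pi}s(B)\ge s(F)$. We distinguish three ranges.

*If $\lambda\le n$,* then $w([l])\lesssim(\lambda/n)n^{-s([l])}$. As $H$ is connected, $\mu([l])\lesssim\lambda\tau n^{-\beta([l])}$. The one-block partition gives $\mu(F)\gtrsim\lambda\tau n^{-\beta(F)}\ge\lambda\tau n^{-\beta([l])}$ for every $F$.

*If $n\le\lambda\le n^2$,* then $\theta(B)\lesssim\rho^{s(B)}$ and $\rho\le1$, so $w(F)\lesssim\rho^{s(F)}$. Grouping positions by their unordered vertex pair gives $w(F)\gtrsim\rho^{s(F)}$.

*If $\lambda\ge n^2$,* the same grouping gives $\mu(F)\gtrsim\tau n^{v(F)}\rho^{s(F)}\ge\lambda\tau\asymp\mu(\{1\})$. Both sides of the stated formula are then of order $\lambda\tau$. ∎
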